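# On Compress-Forward with Noise Cancellation for Two-Way Relay Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Abu Al Haija and Vu obtained a rate region for the two-way relay channel by compress-forward without Wyner-Ziv binning. In that region, as in noisy network coding, each user pays for the forwarded relay noise that it cannot predict from its own output. We show that the other user can remove part of this cost. The relay encodes its description linearly, and one user subtracts its prediction of the relay codeword from its own transmission.

For every discrete memoryless two-way relay channel, the resulting region contains those of compress-forward without binning and noisy network coding. It is the capacity region of linear finite-field channels with noise uniform on a subspace, provided one user knows every linear combination of the relay noise that the other knows. For the real scalar full-duplex Gaussian channel, with direct links, arbitrary gains and any nonsingular noise covariance, it is within 2.9 bits per user of the cut-set bound.

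No scheme whose users ignore their received signals when encoding has such guarantees. This includes layered noisy network coding and its combination with decode-forward. We give a binary channel on which the new scheme doubles the best sum rate of all such schemes, and Gaussian channels on which it does so asymptotically.

## I. Introduction

In the two-way relay channel (TWRC), two users exchange messages with the help of a relay. A compress-forward (CF) relay [2] describes its observation without decoding it, and therefore also describes its noise. When the receiver noises are dependent, as under a common interferer, the two users can predict that noise with very different precision. A description fine enough for one user then looks like noise to the other. This paper resolves the conflict by letting the better informed user cancel the noise on behalf of its partner.

### A. Related work

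We group earlier work into relaying schemes for the TWRC, results on correlated noises, and the cancellation techniques that we borrow.

*1) Relaying schemes for the TWRC:*

- Rankov and Wittneben [3] applied CF with binning. Zhong, Abu Al Haija and Vu [1, Theorem 3] enlarged that region by dropping the binning and decoding jointly.
- Noisy network coding (NNC), due to Lim, Kim, El Gamal and Chung [4], has the rate bounds of [1] without its compression constraints. Yassaee and Aref [5] and Hou and Kramer [6] reach the NNC rates with short messages.
- Gündüz, Tuncel and Nayak [7] and Lim et al. [8] use two description layers, one of which serves a single user. Zhong and Vu [9] combine this layered NNC with decode-forward. Minero, Lim and Kim [10] combine NNC with analog forwarding.
- For independent Gaussian noises, constant-gap results appear in [4], [7], [11], [12].

*2) Correlated noises:*

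- Zhou and Yu [13] came within $\frac12\log3$ bits of the capacity of the one-way Gaussian relay channel by matching the quantizer to the noise correlation. This is the closest predecessor of our Gaussian result. In the TWRC their rule asks for two quantization levels, which can be arbitrarily far apart.
- They also showed [14] that NNC with Gaussian signaling can have an unbounded gap on a one-way chain with correlated noises.

*3) Adaptation and cancellation:*

- Han [15] gave a general adaptive scheme for two-way channels. Weng, Song, Alajaji and Linder [16, Example 7] let a user cancel its partner's noise when that noise is a delayed copy of its own. We use the same principle. Our channel is memoryless, and it is the relay that creates the delayed copy.
- We also use linear hashing of a difference (Körner and Marton [17]), modulo precoding (Tomlinson [18]), dithered quantization (Zamir and Feder [19]), and the block-by-block cut argument of Avestimehr, Diggavi and Tse [20] and of [4].

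### B. Summary of main results

- Theorem 1 gives a rate region for every discrete memoryless TWRC. It contains the region of [1] and the NNC region, strictly on some channels (Theorem 3).
- Theorem 4 determines the capacity region of linear finite-field TWRCs with noise uniform on a subspace and nested noise knowledge. The formula can fail without nestedness.
- Theorem 5 determines the capacity region of the real scalar Gaussian TWRC with any nonsingular noise covariance to within 2.9 bits for one user and 1.51 bits for the other.
- The schemes for the TWRC listed above all encode at the users without regard to the received signals. Theorems 3 and 6 show that every such scheme loses half the sum capacity on a binary channel, and asymptotically half on a family of Gaussian channels.

The new scheme does not retain the one-block delay of [1]. We do not claim that it contains layered NNC or decode-forward on every channel.

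## II. Two-Way Relay Channel

### A. Discrete memoryless two-way relay channel model

The channel $p(y_1,y_2,y_r|x_1,x_2,x_r)$ has finite alphabets and full-duplex nodes. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. At time $i$, user $k$ sends a function of $(M_k,Y_k^{i-1})$ and the relay sends a function of $Y_r^{i-1}$. User $k$ decodes the other message from $(M_k,Y_k^n)$. The capacity region is the closure of the rate pairs achievable with vanishing average error probability. This is the model of [1].

A code is *restricted* if each user's input depends only on its own message. The relay of a restricted code is arbitrary.

Logarithms are binary, $x^+=\max\{x,0\}$, and $C(x)=\frac12\log(1+x)$. The cut-set bound [21] states that every achievable pair satisfies

$$
\begin{aligned}
R_1&\le\min\{I(X_1;Y_2,Y_r|X_2,X_r),\ I(X_1,X_r;Y_2|X_2)\},\\
R_2&\le\min\{I(X_2;Y_1,Y_r|X_1,X_r),\ I(X_2,X_r;Y_1|X_1)\}
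\end{aligned}\tag{1}
$$

for some $p(x_1,x_2,x_r)$. In the Gaussian case this distribution meets the power constraints.

### B. Achievable rate region for compress-forward with noise cancellation

The relay forms an ordinary description $\hat Y_r$ and a finite-field description $T$. It encodes each block of $T$ linearly. User 1 forms a prediction $S$ of $T$ and cancels the codeword of $S$, so that user 2 has to account only for $T-S$. The cancellation has two routes: a symbol $A$ travels over the direct link, and a symbol $B$ travels through the relay.

Fix a prime $q$, finite vector spaces $\mathcal A,\mathcal B,\mathcal W,\mathcal T$ over $\mathbb F_q$, and a linear map $\lambda:\mathcal W\to\mathcal A\times\mathcal B$. A *design* consists of these together with the following finite-valued variables.

- $U_1,X_2,U_r$ are independent given a time-sharing variable $Q$.
- $(A,B,W)$ is uniform on $\mathcal A\times\mathcal B\times\mathcal W$ and independent of $(Q,U_1,X_2,U_r)$.
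- $X_1$ is a function of $(Q,U_1,A,B)$, and $X_r$ is a function of $(Q,U_r,W)$. The channel produces $(Y_1,Y_2,Y_r)$.
- At the relay, $T\in\mathcal T$ is a function of $(Q,U_r,W,Y_r)$, and $\hat Y_r$ is drawn from a test channel given these four variables. The forwarded symbol $F=f(Q,W,T)$ lies in $\mathcal W$.
- At user 1, $S\in\mathcal T$ is a function of $(Q,X_1,Y_1)$, and $\Psi\in\mathcal B$ is a function of $(Q,X_1)$.

Define

$$
D=T-S,\qquad \Phi=\lambda W+(A,\Psi),\qquad E=\lambda F-(0,B),
$$

and let $V=(Q,U_1,U_r,X_2,Y_2,\hat Y_r)$. With $(E',V')$ an independent copy of $(E,V)$, put

$$
\Delta=\log|\mathcal A\times\mathcal B|-H(D|V)-H(\Phi-E'|V,V').\tag{2}
$$

Time is divided into frames. A frame has $b$ blocks of $n$ symbols, and $N=nb$. The subscript $(j,i)$ denotes time $i$ of block $j$, and the subscript $j$ alone denotes the whole block.

*1) Codebook generation:* For each frame, draw $Q^N$ i.i.d. For $j\in[1:b]$, independently draw a uniform linear map $G_j:\mathcal T^n\to\mathcal W^n$ and a uniform $\Gamma_j\in\mathcal W^n$. All nodes know $\Omega=(Q^N,(G_j,\Gamma_j)_{j\le b})$.

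An outer code supplies $X_2^N$ to user 2, $U_r^N$ to the relay, and $(U_1^N,L^N)$ to user 1. The sequences $U_1^N,X_2^N,U_r^N$ are drawn memorylessly given $Q^N$. The symbols $L_{j,i}=(L^A_{j,i},L^B_{j,i})$ are uniform on $\mathcal A\times\mathcal B$ and independent of all these choices and of each other.

*2) Encoding:* Set $T_0=S_0=0$ and $F_{j,0}=0$. The relay uses

$$
W_{j,i}=[G_jT_{j-1}+\Gamma_j]_i+F_{j,i-1}.\tag{3}
$$

Before block $j$ starts, user 1 computes $(\sigma^A_{j,i},\sigma^B_{j,i})=\lambda[G_jS_{j-1}+\Gamma_j]_i$ for all $i$. It then sets

$$
\begin{aligned}
A_{j,i}&=L^A_{j,i}-\sigma^A_{j,i}, && i=1,\dots,n,\\
B_{j,n}&=L^B_{j,1},\\
B_{j,i-1}&=L^B_{j,i}-\sigma^B_{j,i}-\Psi_{j,i}, && i=n,n-1,\dots,2.
\end{aligned}\tag{4}
$$

The last recursion runs backward in $i$. It is causal because it uses no output of block $j$. User 2 sends $X_2^N$ unchanged.

| Node | Before block $j$ | At time $(j,i)$ |
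|---|---|---|
| Relay | computes $G_jT_{j-1}+\Gamma_j$ | adds $F_{j,i-1}$, transmits, records $T_{j,i}$ |
| User 1 | computes $\sigma_j$ and solves (4) | transmits, records $S_{j,i}$ |
| User 2 | no operation | transmits |

*Table I: Encoding of CF with noise cancellation within one frame.*

Substituting (3) and (4) into the definitions of $\Phi$ and $E$ gives the cancellation identity

$$
\Phi_{j,i}-E_{j,i-1}=L_{j,i}+\lambda[G_jD_{j-1}]_i,\qquad i\ge2.\tag{5}
$$

*3) Decoding:* Each frame is one use of a new memoryless TWRC. The outer code and its decoders are those of NNC (Theorem 2 below) for this channel.

**Theorem 1.** *For any discrete memoryless TWRC and any design, a nonnegative pair $(R_1,R_2)$ is achievable if*

$$
\begin{aligned}
R_1&<\Delta^++I(U_1;Y_2,\hat Y_r|X_2,U_r),\\
R_1&<\Delta^++I(U_1,U_r;Y_2|X_2)-I(\hat Y_r;Y_r,W|U_1,U_r,X_2,Y_2)
\end{aligned}\tag{6}
$$

*and*

$$
\begin{aligned}
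R_2&<I(X_2;Y_1,\hat Y_r,T|X_1,U_r,W),\\
R_2&<I(X_2,W;Y_1,\hat Y_r|X_1,U_r)-H(T|\mathbf X,Y_1,\hat Y_r),\\
R_2&<I(X_2,U_r;Y_1,T|X_1,W)-I(\hat Y_r;Y_r|\mathbf X,Y_1,T),\\
R_2&<I(X_2,U_r,W;Y_1|X_1)-I(\hat Y_r,T;Y_r|\mathbf X,Y_1).
\end{aligned}\tag{7}
$$

*Here $\mathbf X=(X_1,X_2,U_r,W)$, and all information terms are also conditioned on $Q$. The same holds with the users exchanged.*

*Proof.* See Appendix A. ∎

The applications need only the following special case.

**Corollary 1.** *If $U_r$ and $\hat Y_r$ are constant, the capacity region contains the pair*

$$
\begin{aligned}
R_1&=I(U_1;Y_2|X_2,Q)+\Delta^+,\\
R_2&=\big[\min\{I(X_2;Y_1,T|X_1,W,Q),\ I(X_2,W;Y_1|X_1,Q)-H(T|X_1,X_2,W,Y_1,Q)\}\big]^+.
\end{aligned}\tag{8}
$$

*This also holds for the Gaussian TWRC of Section IV. There $Q,U_1,X_2$ may be continuous, and each channel input must have second moment less than $P$.*

*Proof.* See Appendix A. ∎

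### C. Comparison with compress-forward without binning and Noisy Network Coding

**Theorem 2** (Lim, Kim, El Gamal and Chung [4])**.** *A nonnegative pair is achievable for a discrete memoryless TWRC if*

$$
\begin{aligned}
R_1&<I(X_1;Y_2,\hat Y_r|X_2,X_r,Q),\\
R_1&<I(X_1,X_r;Y_2|X_2,Q)-I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_2,Q),
\end{aligned}\tag{9}
$$

*and the same inequalities hold with 1 and 2 exchanged. The inputs are independent given $Q$, and $\hat Y_r$ is drawn given $(Q,X_r,Y_r)$.*

Up to closure, the region of [1, Theorem 3] is this region with $Q$ constant and the added constraints

$$
I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_k)\le I(X_r;Y_k|X_k),\qquad k=1,2.
$$

**Theorem 3.** *For every discrete memoryless TWRC, the closure of the region in Theorem 1 contains the NNC region, and hence the region of CF without binning. On the binary channel*

$$
Y_1=(X_r,Z),\qquad Y_2=X_1\oplus X_r,\qquad Y_r=X_2\oplus Z,
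$$

*with $Z$ a uniform bit, it contains $(1,1)$, whereas restricted codes satisfy $R_1+R_2\le1$.*

*Proof.* Take all four vector spaces to be $\{0\}$, with $U_1=X_1$ and $U_r=X_r$. Then $\Delta=0$, and (6) and (7) become the inequalities of Theorem 2.

For the binary channel, apply Corollary 1 with $X_1=A$, $X_r=W$ and $X_2$ uniform bits. Take $Q,U_1$ constant, $\mathcal B=\{0\}$, $\lambda$ the identity, $T=Y_r$, $S=Z$ and $F=0$. Then $D=X_2$, $\Phi=Y_2$ and $E=0$, so (8) equals $(1,1)$.

Now consider a restricted code of length $n$. The sequence $Y_r^n$ is independent of $(M_1,M_2)$, and hence so is $X_r^n$. Fano's inequality gives, with $\epsilon_n\to0$,

$$
\begin{aligned}
n(R_1-\epsilon_n)&\le n-H(Y_2^n|M_1,M_2)=n-H(X_r^n),\\
n(R_2-\epsilon_n)&\le I(M_2;X_r^n|Z^n,M_1)\le H(X_r^n).
\end{aligned}
$$

Adding the two lines proves the bound. ∎

*Remark 1.* The TWRC regions of [1], [3], [4] and [7]–[12] are achieved by restricted codes. A converse for restricted codes therefore bounds them for all choices of their auxiliary variables. General NNC also lets the users compress their outputs, but this does not enlarge (9): the description of user 1 only adds a penalty to $R_1$, and that of user 2 tells user 2 nothing new.

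## III. Linear Finite-Field Two-Way Relay Channel

Consider

$$
\begin{aligned}
Y_1&=g_{12}X_2+g_{1r}X_r+Z_1,\\
Y_2&=g_{21}X_1+g_{2r}X_r+Z_2,\\
Y_r&=g_{r1}X_1+g_{r2}X_2+Z_r.
\end{aligned}\tag{10}
$$

In this section the signals are vectors over a prime field $\mathbb F_q$, and the gains are arbitrary matrices. The noise $(Z_1,Z_2,Z_r)$ is uniform on a subspace and i.i.d. in time. Let

$$
\mathcal D_k=\{v:\ vZ_r=uZ_k\text{ almost surely, for some row vector }u\}.
$$

This is the space of combinations of the relay noise that the noise of user $k$ reveals. We call the noise knowledge *nested* if $\mathcal D_2\subseteq\mathcal D_1$ or $\mathcal D_1\subseteq\mathcal D_2$. This holds, for example, if $Y_r$ is a single field symbol, or if one user's noise is independent of $Z_r$.

**Theorem 4.** *If the noise knowledge is nested, the capacity region is the rectangle (1) evaluated with independent uniform inputs. It is achieved by Corollary 1 or its version with the users exchanged.*

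*Proof.* See Appendix B. ∎

*Remark 2.* Nestedness cannot be dropped. Let $Z_a,Z_b$ be independent uniform bits, and consider the binary channel

$$
Y_1=(X_r,Z_a),\qquad Y_2=(X_r,Z_b),\qquad Y_r=(X_2\oplus Z_a,\ X_1\oplus Z_b).
$$

Its cut-set rectangle is the unit square. Under any code, $Y_r^n$ and hence $X_r^n$ are independent of $M=(M_1,M_2)$. Thus

$$
n(R_2-\epsilon_n)\le H(X_r^n)-H(X_r^n|Z_a^n,M)=I(X_r^n;Z_a^n|M),
$$

and likewise $n(R_1-\epsilon_n)\le I(X_r^n;Z_b^n|M)$. Since $Z_a^n,Z_b^n,M$ are independent, the right sides add up to at most $I(X_r^n;Z_a^n,Z_b^n|M)\le n$. Every code therefore has $R_1+R_2\le1$.

## IV. Gaussian Two-Way Relay Channel

Now let the signals and gains in (10) be real scalars, with average power constraint $P$ at each node. The noise vector is zero-mean Gaussian and i.i.d. in time, with unit variances and a nonsingular covariance matrix. Write $\rho_k=\mathbb E[Z_kZ_r]$ and $\nu_k=1-\rho_k^2$. The Gaussian model of [1] is the case of independent noises.

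### A. Achievable rate region by CF with noise cancellation

For each direction, define the signal-to-noise ratios of the direct link, the link from the relay, and the effective uplink:

$$
\begin{aligned}
d_1&=g_{21}^2P,& r_1&=g_{2r}^2P,& u_1&=(g_{r1}-\rho_2g_{21})^2P/\nu_2,\\
d_2&=g_{12}^2P,& r_2&=g_{1r}^2P,& u_2&=(g_{r2}-\rho_1g_{12})^2P/\nu_1.
\end{aligned}
$$

Put

$$
s_k=\min\{d_k+u_k,\ (\sqrt{d_k}+\sqrt{r_k})^2\}.
$$

**Theorem 5.** *Label the users so that $|\rho_1|\ge|\rho_2|$. Every achievable pair satisfies $R_1\le C(s_1)$ and $R_2\le C(s_2)$, and the capacity region contains*

$$
\big([C(s_1)-2.9]^+,\ [C(s_2)-1.51]^+\big).
$$

*Proof.* See Appendix C. ∎

*Remark 3.* Smaller gaps are known for independent noises. The content of Theorem 5 is that the gap is uniform over the noise covariance.

### B. Sum rate comparison with restricted codes

**Theorem 6.** *Let $P=1$, $g_{12}=g_{21}=0$, $g_{r2}=1$ and $g_{r1}=g_{1r}=g_{2r}=g>1$. Let $\rho_1=\sqrt{1-g^{-2}}$, and let $Z_2$ be independent of $(Z_1,Z_r)$. Then CF with noise cancellation achieves a sum rate of at least $2C(g^2)-4.41$, whereas restricted codes satisfy*

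$$
R_1+R_2\le C(g^2)+1.
$$

*Proof.* Here $s_1=s_2=g^2$, so the first claim follows from Theorem 5.

For a restricted code of length $n$, let $h_0=\frac12\log2\pi e$. The noise $Z_{1,i}$ is independent of the messages and the past, so $h(Y_1^n|M_1,M_2)\ge nh_0$. By Fano's inequality and the power constraint,

$$
\begin{aligned}
n(R_1-\epsilon_n)&\le nC(g^2)+nh_0-h(Y_2^n|M_1,M_2),\\
n(R_2-\epsilon_n)&\le h(Y_1^n|M_1)-nh_0.
\end{aligned}\tag{11}
$$

No input depends on $Y_2^n$, so $Z_2^n$ is independent of $(M_1,M_2,Y_1^n,Y_r^n)$. This gives $h(Y_2^n|Y_1^n,M_1)\ge nh_0$. Also, $Y_1-Y_2=Z_1-Z_2$ has variance 2. Therefore

$$
\begin{aligned}
h(Y_1^n|M_1)&=h(Y_2^n|M_1)+h(Y_1^n|Y_2^n,M_1)-h(Y_2^n|Y_1^n,M_1)\\
&\le h(Y_2^n|M_1)+n/2.
\end{aligned}
$$

Adding the two lines of (11) now yields

$$
n(R_1+R_2-2\epsilon_n)\le nC(g^2)+n/2+I(M_2;Y_2^n|M_1).
$$

By data processing, the last term is at most $I(M_2;Y_r^n|M_1)=I(M_2;X_2^n+Z_r^n)\le nC(1)=n/2$. ∎

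*Remark 4.* As $g\to\infty$, every region named in Remark 1 is an unbounded distance from capacity. The asymptotic factor two is the largest possible in this model, because either direction alone reaches $C(s_k)-\frac12\log3$ with a restricted code [13].

## V. Conclusion

The compression penalty in CF without binning and in NNC can be reduced when one user can predict the relay's description. A linear relay code lets that user cancel its prediction, over the direct link or through the relay. This attains the cut-set bound for linear finite-field channels with nested noise knowledge. It comes within 2.9 bits per user of that bound for real scalar Gaussian channels with any nonsingular noise covariance. Neither result is possible with restricted codes. We leave open the capacity region of general linear channels without nested noise knowledge.

## Appendix A: Proofs of Theorem 1 and Corollary 1

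We analyze one frame, with $\Omega$ and the outer symbols distributed as in Section II-B.

### 1) Distribution of a frame

**Lemma 1.** *The $N$ tuples $(Q,U_1,U_r,A,B,W,X_1,X_2,X_r,Y_1,Y_2,Y_r,\hat Y_r)$ of a frame are i.i.d. with the law of the design. Their sequence is independent of $(G_1,\dots,G_b)$.*

*Proof.* Condition on all the maps $G_1,\dots,G_b$, on $(Q,U_1,X_2,U_r)^N$, and on all variables of the blocks before $j$.

For each value of $\Gamma_j$, (4) is a bijection from $L_j$ to $(A_j,B_j)$. Hence $(A_j,B_j)$ is uniform and independent of $\Gamma_j$.

Given also $(A_j,B_j)$, the tuples before time $(j,i)$ depend on $\Gamma_j$ only through its first $i-1$ entries. By (3), $W_{j,i}$ is therefore uniform and independent of these tuples. The channel and the test channel are memoryless, so the conditional law of the frame is the stated product law. It does not depend on the maps. ∎

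We call this sequence of tuples the *trajectory*.

### 2) Output entropy at user 1

We use two settings:

- (a) $K=(Q,X_1,U_r)$, $O=(Y_1,\hat Y_r)$ and $\xi=(\Omega,U_1^N,L^N,U_r^N)$;
- (b) $K=(Q,X_1)$, $O=Y_1$ and $\xi=(\Omega,U_1^N,L^N)$.

In either setting, put

$$
\eta_{00}=H(O,T|K,W),\quad \eta_{01}=H(O|K,W),\quad \eta_{10}=H(O,T|K),\quad \eta_{11}=H(O|K),
$$

and let $\mu=\min\{\eta_{00},\eta_{11}\}$.

**Lemma 2.** *For fixed $b$, $\ \liminf_{n\to\infty}\frac1nH(O^N|\xi)\ge(b-1)\mu+\eta_{01}$.*

*Proof.* Given $\xi$, the values of $O$ in earlier blocks determine $K_j$. The earlier values of $T$ determine $W_{j,i}$ through (3). Consequently

$$
p(o^N|\xi)=\sum_{t^N}\prod_{j,i}p(o_{j,i},t_{j,i}|k_{j,i},w_{j,i}),\tag{12}
$$

where $k^N$ is computed from $(\xi,o^N)$ and $w^N$ from $(\xi,t^N)$.

Fix $\epsilon>0$. Consider the four kernels $p(o,t|k,w)$, $p(o|k,w)$, $p(o,t|k)$ and $p(o|k)$. Call a block *typical* if the product of each kernel over the block is at most $2^{-n(\eta-\epsilon)}$, with $\eta$ the corresponding entropy above. Let $J$ be the indicator that all $b$ true blocks are typical. By Lemma 1 and the law of large numbers, $\Pr\{J=1\}\to1$.

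Let $\tilde p(o^N|\xi)=\Pr\{O^N=o^N,J=1|\xi\}$. It is the part of (12) in which all blocks are typical. Evaluate $p$ and $\tilde p$ at the true $(O^N,\xi)$. The inequality $\ln x\le x-1$ gives $\mathbb E[J\log(p/\tilde p)]\le\log e$. Since $p\le1$, Jensen's inequality then gives

$$
H(O^N|\xi)\ge-\mathbb E[J\log p]\ge-\Pr\{J=1\}\log\mathbb E[\tilde p\,|J=1]-\log e.\tag{13}
$$

To bound the expectation, fix a trajectory with $J=1$. By Lemma 1, the maps $G_j$ remain independent and uniform. Consider a summation index $t^N$, with $t_0=0$. Let $\chi_j=1$ if $t_j\ne T_j$, and $\chi_j=0$ otherwise, so that $\chi_0=0$. In (12) we have $k^N=K^N$ and

$$
w_{j,i}=W_{j,i}-F_{j,i-1}+[G_j(t_{j-1}-T_{j-1})]_i+f(Q_{j,i-1},w_{j,i-1},t_{j,i-1}),
$$

with the last term omitted when $i=1$.

Thus the factor of block $j$, including its typicality indicator, depends only on $(G_j,t_{j-1},t_j)$. Fix $t_{j-1}$, average this factor over $G_j$, and sum over the $t_j$ that have a prescribed $\chi_j$. We claim that the result is at most $2^{-n(\eta_{\chi_{j-1}\chi_j}-\epsilon)}$. There are four cases for $(\chi_{j-1},\chi_j)$.

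- $(0,0)$: The only term is the true block, which is typical.
- $(0,1)$: Write the kernel as $p(o|k,w)p(t|o,k,w)$. Typicality bounds the product of the first factors. The products of the second factors sum to at most one, because $w_{j,i}$ depends only on $t_{j,1},\dots,t_{j,i-1}$.
- $(1,0)$: The vector $G_j(t_{j-1}-T_{j-1})$ is uniform. For any fixed $t_j$, the recursion maps it bijectively to $w_j$, so $w_j$ is uniform. The average is therefore at most $\prod_ip(O_{j,i},t_{j,i}|K_{j,i})$. Now use $t_j=T_j$ and typicality of the true block.
- $(1,1)$: Summing the same bound over $t_j$ gives at most $\prod_ip(O_{j,i}|K_{j,i})$, and typicality again applies.

Summing successively over $t_b,\dots,t_1$ gives

$$
\mathbb E[\tilde p\,|J=1]\le\sum_{\chi\in\{0,1\}^b}2^{-n\sum_j(\eta_{\chi_{j-1}\chi_j}-\epsilon)}.
$$

Next,

$$
\eta_{01}+\eta_{10}-\eta_{00}-\eta_{11}=I(T;W|O,K)\ge0,\qquad \eta_{01}\le\mu.
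$$

Since $\chi_0=0$, the number of transitions $01$ equals the number of transitions $10$ or exceeds it by one. Pairing them shows that $\sum_j\eta_{\chi_{j-1}\chi_j}\ge(b-1)\mu+\eta_{01}$. Substitute into (13), and let $n\to\infty$ and then $\epsilon\to0$. ∎

### 3) Information carried by the symbols $L^N$

Let $\Lambda=I(L^N;Y_2^N,\hat Y_r^N|U_1^N,U_r^N,X_2^N,\Omega)$, so that

$$
\Lambda=N\log|\mathcal A\times\mathcal B|-H(L^N|V^N,\Omega).
$$

By (5), $L^N$ is determined by $\Omega$, $D^N$, the $b$ symbols $L_{j,1}$, and the differences $\Phi_{j,i}-E_{j,i-1}$ for $i\ge2$. Subadditivity of entropy and Lemma 1 give

$$
H(L^N|V^N,\Omega)\le b\log|\mathcal A\times\mathcal B|+NH(D|V)+NH(\Phi-E'|V,V').
$$

Since also $\Lambda\ge0$,

$$
\Lambda/N\ge\Delta^+-\tfrac1n\log|\mathcal A\times\mathcal B|.\tag{14}
$$

### 4) The outer code

Let the input of a node for one frame be its copy of $\Omega$ together with its outer symbols. The rules (3) and (4) restart in every frame, so the frames form a discrete memoryless TWRC.

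Apply Theorem 2 to this channel, with time-sharing variable $\Omega$ and description $\hat Y_r^N$. This description is admissible because the relay can compute $W^N$ from its frame input and output. Put $\iota=H(\hat Y_r|Q,U_r,W,Y_r)$. Given the relay's frame input and output, $\hat Y_r^N$ has entropy $N\iota$ and is independent of the other inputs and outputs.

*Bounds on $R_1$.* By the chain rule, the two bounds (9) on $NR_1$ equal

$$
I(U_1^N;Y_2^N,\hat Y_r^N|X_2^N,U_r^N,\Omega)+\Lambda
$$

and

$$
I(U_1^N,U_r^N;Y_2^N|X_2^N,\Omega)+\Lambda-H(\hat Y_r^N|U_1^N,U_r^N,X_2^N,Y_2^N,\Omega)+N\iota.
$$

The pairs $(G_j,\Gamma_j)$ are independent of $(Q,U_1,U_r,X_2)^N$. Replacing $\Omega$ by $Q^N$ therefore cannot increase the two displayed mutual informations. It also cannot decrease the displayed entropy. After this replacement, Lemma 1 makes each of these terms $N$ times its single-letter value. With (14), we obtain (6) as $n\to\infty$.

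*Bounds on $R_2$.* Let

$$
\Theta=H(Y_1^N,\hat Y_r^N|\Omega,U_1^N,L^N,X_2^N,U_r^N).
$$

Adjoin $T^N$ and expand in time order. The conditioning and the past determine the current $(X_1,W)$. Hence $\Theta\le N\theta$, where $\theta=H(Y_1,\hat Y_r,T|Q,\mathbf X)$.

The two bounds of Theorem 2 on $NR_2$ are $H(O^N|\xi)-\Theta$ in setting (a), and $H(O^N|\xi)-\Theta+N\iota$ in setting (b). Apply Lemma 2, with $b$ large and then $n$ large. It suffices that $R_2$ be smaller than each of

$$
\begin{aligned}
&H(Y_1,\hat Y_r,T|Q,X_1,U_r,W)-\theta,\\
&H(Y_1,\hat Y_r|Q,X_1,U_r)-\theta,\\
&H(Y_1,T|Q,X_1,W)-\theta+\iota,\\
&H(Y_1|Q,X_1)-\theta+\iota.
\end{aligned}
$$

Expanding $\theta$ by the chain rule shows that these are the four bounds in (7), in the same order. This proves Theorem 1. ∎

### 5) Proof of Corollary 1

When $U_r$ and $\hat Y_r$ are constant, the relay needs no outer code. Draw $\Omega$ independently for each frame, and give the users conditionally independent random codebooks of frame inputs. Each user knows its own codeword and so faces a memoryless point-to-point channel. The random coding theorem, which holds for general alphabets, applies to each direction separately. It gives the rates

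$$
\tfrac1NI(U_1^N,L^N;Y_2^N|X_2^N,\Omega),\qquad \tfrac1NI(X_2^N;Y_1^N|U_1^N,L^N,\Omega).
$$

These are nonnegative, and the estimates above bound them from below by (8) in the limit.

For the Gaussian channel, read entropies involving $Y_1$ as differential in $Y_1$, and read sums over its values as integrals. The single-letter entropies are finite because the inputs have finite second moments and $T$ is finite-valued. The conditional density of each output of user 1, given $\xi$ and its past outputs, is a mixture of unit-variance Gaussian densities. Thus $p\le1$, as (13) requires. The rest of the argument is unchanged.

By Lemma 1, the frame energies of each node have mean less than $NP$, and they are i.i.d. over frames. Silence any node that is about to exceed its total energy budget, and count this event as an error. Its probability vanishes by the law of large numbers. Finally, fix a realization of the codebooks and of the variables $\Omega$ with small error probability. ∎

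## Appendix B: Proof of Theorem 4

Suppose $Z$ is uniform on a subspace and independent of $X$. Let the rows of $\Pi$ span the row vectors that annihilate $Z$. For any matrix $g$,

$$
I(X;gX+Z)=H(\Pi gX)\le\operatorname{rank}(\Pi g)\log q,\tag{15}
$$

with equality for uniform $X$. Hence independent uniform inputs maximize all four terms in (1). This proves the converse.

For achievability, assume $\mathcal D_2\subseteq\mathcal D_1$. Let the rows of $P_k$ be a basis of $\mathcal D_k$, and choose a matrix $\rho_k$ with $P_kZ_r=\rho_kZ_k$. Define

$$
\begin{aligned}
T^{(k)}&=P_kY_r+\rho_kg_{kr}X_r,& S^{(k)}&=\rho_kY_k+P_kg_{rk}X_k,\\
\tilde g_1&=P_2g_{r1}-\rho_2g_{21},& \tilde g_2&=P_1g_{r2}-\rho_1g_{12}.
\end{aligned}
$$

Substituting (10) gives

$$
T^{(1)}=S^{(1)}+\tilde g_2X_2,\qquad T^{(2)}=S^{(2)}+\tilde g_1X_1.\tag{16}
$$

By nestedness, $T^{(2)}$ is a function of $(T^{(1)},X_r)$. By the definition of $\mathcal D_k$, the noise-free linear combinations of $(Y_k,Y_r)$ are spanned by those of $Y_k$ together with the entries of $P_kY_r-\rho_kY_k$.

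Apply Corollary 1 with $Q,U_1$ constant, $X_2$ uniform, $X_r=W$, $T=T^{(1)}$ and $S=S^{(1)}$.

*Rate $R_2$.* By (16), $H(T|X_1,X_2,W,Y_1)=0$. Given $X_r$, the pair $(Y_1,T)$ determines every noise-free combination of $(Y_1,Y_r)$. By (15), $R_2$ in (8) therefore equals its cut-set value, whatever the law of $X_1$.

*Rate $R_1$.* Let the rows of $\Pi$ span the annihilator of $Z_2$. By (15), the cut-set value is $(\alpha+\beta)\log q$, where

$$
\alpha=\operatorname{rank}(\Pi g_{21}),\qquad
\alpha+\beta=\min\left\{\operatorname{rank}\begin{bmatrix}\Pi g_{21}\\ \tilde g_1\end{bmatrix},\ \operatorname{rank}\begin{bmatrix}\Pi g_{21}&\Pi g_{2r}\end{bmatrix}\right\}.
$$

We choose three matrices.

- $\Pi_A$ has $\alpha$ rows from the row space of $\Pi$, with $\operatorname{rank}(\Pi_Ag_{21})=\alpha$.
- $\Pi_B$ has $\beta$ rows from the same space, with $\Pi_Bg_{21}=0$ and $\operatorname{rank}(\Pi_Bg_{2r})=\beta$. It exists by the second rank in the minimum.
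- $\Pi_C$ has $\beta$ rows, and the rows of $\Pi_Ag_{21}$ and $\Pi_C\tilde g_1$ together are linearly independent. It exists by the first rank in the minimum.

Let $\Xi$ be a right inverse of $\Pi_Bg_{2r}$. Replace $\Pi_A$ by $\Pi_A-\Pi_Ag_{2r}\Xi\Pi_B$. This preserves $\Pi_Ag_{21}$ and makes $\Pi_Ag_{2r}\Xi=0$.

Take $\mathcal A=\mathbb F_q^\alpha$ and $\mathcal B=\mathbb F_q^\beta$. Let $X_1$ be a solution of $\Pi_Ag_{21}X_1=A$ and $\Pi_C\tilde g_1X_1=B$. Set

$$
\lambda W=(\Pi_Ag_{2r}W,\ \Pi_Bg_{2r}W),\qquad F=\Xi\Pi_CT^{(2)},\qquad \Psi=0.
$$

Then (16) gives

$$
D=\tilde g_2X_2,\qquad \Phi=(\Pi_AY_2,\ \Pi_BY_2),\qquad E=(0,\ \Pi_CS^{(2)}).
$$

All three are functions of $(X_2,Y_2)$. Hence $\Delta=(\alpha+\beta)\log q$. ∎

## Appendix C: Proof of Theorem 5

Absorb $P$ into the gains, so that $P=1$. Let $\tilde Z_k=Z_r-\rho_kZ_k$. It has variance $\nu_k$ and is independent of $Z_k$. Our labeling gives $\nu_1\le\nu_2$.

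Define $T^{(k)},S^{(k)},\tilde g_k$ as in Appendix B, with $P_k=1$ and $\rho_k$ the correlation coefficients. Then $u_1=\tilde g_1^2/\nu_2$, $u_2=\tilde g_2^2/\nu_1$, and

$$
T^{(1)}=S^{(1)}+\tilde g_2X_2+\tilde Z_1,\qquad T^{(2)}=S^{(2)}+\tilde g_1X_1+\tilde Z_2.\tag{17}
$$

### 1) Converse

Given $(X_2,X_r)$, the pair $(Y_2,Y_r)$ is equivalent to $(g_{21}X_1+Z_2,\ \tilde g_1X_1+\tilde Z_2)$. The first term in (1) is thus at most $C(d_1+u_1)$. The second is at most $C((\sqrt{d_1}+\sqrt{r_1})^2)$ by the power constraints. The bound on $R_2$ is symmetric.

### 2) Two entropy bounds

Let $\Sigma$ be an integer random variable, and let $\hat\Sigma$ be a real function of side information $O$. If $Q_0$ is uniform on $[0,1)$ and independent of $O$, then

$$
H(\Sigma|O,Q_0)=h(\Sigma-Q_0|O)\le\tfrac12\log\big(2\pi e\,\mathbb E(\Sigma-Q_0-\hat\Sigma)^2\big).\tag{18}
$$

The equality holds because $(\Sigma,Q_0)\mapsto\Sigma-Q_0$ is a bijection made of translations. Taking $Q_0$ independent of $(\Sigma,O)$ and shifting $\hat\Sigma$ by $\frac12$ gives the standard bound

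$$
H(\Sigma|O)\le\tfrac12\log\big(2\pi e\,[\mathbb E(\Sigma-\hat\Sigma)^2+\tfrac1{12}]\big).
$$

From now on $q\to\infty$ through odd primes, with the channel fixed. Put $\gamma=\sqrt{12}/q$ and $\kappa=6/(\pi e)$. If the root mean square error of $\hat\Sigma$ is at most $\sqrt v/\gamma+O(1)$, for a fixed $v>0$, the last bound becomes

$$
H(\Sigma|O)\le\log q+\tfrac12\log(v/\kappa)+o(1).\tag{19}
$$

### 3) The description and its prediction

We apply Corollary 1. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and take $\mathcal W=\mathcal T=\mathbb F_q$. Let

$$
X_r=\gamma\big(W-\tfrac{q-1}2\big),\qquad X_2\sim\mathcal N(0,1-1/q).
$$

Both have power less than one. Let $Q=(Q_1,Q_2)$ be uniform on $[0,1)^2$ and independent of the inputs. With $\delta=\sqrt{12\nu_1}$, define

$$
T^\circ=\lfloor T^{(1)}/\delta+Q_1\rfloor,\qquad S^\circ=\lfloor S^{(1)}/\delta+Q_2\rfloor.
$$

Let $T$ and $S$ be their residues modulo $q$. Because of the dithers,

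$$
T^\circ-Q_1+\tfrac12=T^{(1)}/\delta+\varepsilon_1,\qquad S^\circ-Q_2+\tfrac12=S^{(1)}/\delta+\varepsilon_2,\tag{20}
$$

where $\varepsilon_1,\varepsilon_2$ are uniform on $(-\frac12,\frac12]$ and independent of each other, the inputs and the noises.

Each of $\tilde Z_1/\delta$, $\varepsilon_1$ and $\varepsilon_2$ has variance $\frac1{12}$. We use (18) twice with $Q_0=Q_1$, together with (17) and (20). For $\Sigma=T^\circ$ and $O=(X_1,X_2,Y_1)$, the error is $\tilde Z_1/\delta+\varepsilon_1$. For $\Sigma=T^\circ-S^\circ$ and $O=(X_2,Q_2)$, it is $\tilde Z_1/\delta+\varepsilon_1-\varepsilon_2$. Hence

$$
H(T|X_1,X_2,W,Y_1,Q)\le\tfrac12\log\frac2\kappa,\qquad H(D|V)\le\tfrac12\log\frac3\kappa.\tag{21}
$$

Reduction modulo $q$ loses a vanishing amount. Let $\bar T$ be the representative of $T$ in $(-q/2,q/2)$. The integer $(T^\circ-\bar T)/q$ has magnitude at most $2|T^\circ|/q$, and $\mathbb E(T^\circ)^2$ is bounded in $q$. This integer therefore has second moment $O(q^{-2})$, which gives

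$$
\Pr\{\bar T\ne T^\circ\}=O(q^{-2}),\qquad H(T^\circ|T)=o(1).\tag{22}
$$

### 4) Rate $R_2$

This step holds for each choice of $X_1$ made below. Given $(X_1,W,Q)$, the pair $(Y_1,T^\circ)$ determines

$$
g_{12}X_2+Z_1\quad\text{and}\quad \tilde g_2X_2+\tilde Z_1+\delta\varepsilon_1.
$$

The two noises are independent, with variances $1$ and $2\nu_1$. Since $X_2$ is Gaussian, linear estimation and (22) give

$$
I(X_2;Y_1,T|X_1,W,Q)\ge C(d_2+u_2/2)-o(1)\ge C(s_2)-\tfrac12-o(1).
$$

The best linear estimate of $X_r$ from $Y_1$ has mean square error at most $v=(1+d_2)/(1+d_2+r_2)$. Apply (19) to $\Sigma=W$, and add $I(X_2;Y_1|W)=C(d_2)-o(1)$. This gives

$$
I(X_2,W;Y_1|X_1,Q)\ge\tfrac12\log\big(\kappa(1+d_2+r_2)\big)-o(1).
$$

Now use (21) and $s_2\le2(d_2+r_2)$. Both terms for $R_2$ in (8) are at least $C(s_2)-\log(2/\kappa)-o(1)$, and $\log(2/\kappa)<1.51$.

### 5) Rate $R_1$

If $s_1=0$, take $X_1=0$; there is nothing to prove. Otherwise we show that (8) gives

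$$
R_1\ge\tfrac12\log(\kappa^2s_1/27)-o(1).\tag{23}
$$

*Case 1: $\min\{r_1,u_1\}>d_1$.* We cancel through the relay. Take $\mathcal A=\{0\}$, $\mathcal B=\mathbb F_q$, $\lambda$ the identity, $U_1$ constant, and $X_1=\gamma(B-\frac{q-1}2)$. Let $\lfloor\cdot\rceil$ denote rounding to the nearest integer. Modulo $q$, set

$$
\Psi=\left\lfloor\frac{g_{21}X_1}{g_{2r}\gamma}\right\rceil,\qquad
F=\left\lfloor\frac{\delta(\bar T-Q_1+\frac12)+(\rho_2g_{2r}-\rho_1g_{1r})X_r}{\tilde g_1\gamma}\right\rceil.
$$

By (22) and Fano's inequality, replacing $\bar T$ by $T^\circ$ changes $H(\Phi-E'|V,V')$ by $o(1)$. After this replacement, the numerator in $F$ is $T^{(2)}+\delta\varepsilon_1$. By (10) and (17), $\Phi$ and $E$ are then the residues of integers within $\frac12$ of

$$
\frac{Y_2-Z_2}{g_{2r}\gamma}+\frac{q-1}2
\qquad\text{and}\qquad
\frac{S^{(2)}+\tilde Z_2+\delta\varepsilon_1}{\tilde g_1\gamma}-\frac{q-1}2,
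$$

respectively.

Both $Y_2$ and $S^{(2)}$ are functions of $V$, and the primed copy is independent. Also $(\nu_2+\nu_1)/\tilde g_1^2\le2/u_1$. So (19) applies to the integer representing $\Phi-E'$, with $v=1/r_1+2/u_1$.

In this case $s_1\le\min\{2u_1,4r_1\}$, so $v\le8/s_1$. Together with (21),

$$
\Delta\ge\tfrac12\log\frac{\kappa^2}{3v}-o(1)\ge\tfrac12\log\frac{\kappa^2s_1}{24}-o(1).
$$

*Case 2: $\min\{r_1,u_1\}\le d_1$ and $r_1>0$.* We cancel over the direct link. Here $d_1>0$, because $s_1>0$. Define the positive integers

$$
(\ell,m)=\begin{cases}\big(1,\ \lfloor\sqrt{d_1/r_1}\rfloor\big),& r_1\le d_1,\\[2pt] \big(\lceil\sqrt{r_1/d_1}\rceil,\ 1\big),& r_1>d_1.\end{cases}
$$

Take $\mathcal A=\mathbb F_q$, $\mathcal B=\{0\}$, $\lambda W=\ell W$ and $F=0$. Let $U_1$ be uniform on $\{0,\dots,m-1\}$, and set

$$
X_1=\frac{g_{2r}\gamma}{\ell g_{21}}\Big(qU_1+A-\frac{mq-1}2\Big).
$$

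Its power is less than $r_1m^2/(\ell^2d_1)\le1$.

Let $\Sigma$ be the integer $qU_1+A+\ell W$. Then $\Phi=\Sigma\bmod q$ and $E=0$. Up to an additive constant, $Y_2=(g_{2r}\gamma/\ell)\Sigma+Z_2$. Hence (19) bounds $H(\Sigma|Y_2)$ with $v=\ell^2/r_1$.

We also have $H(U_1|\Sigma)\le1-1/m$. This is trivial for $m=1$. For $m>1$ we have $\ell=1$, so $\Sigma$ leaves at most two values of $U_1$. It leaves only one if $\Sigma<q$ or $\Sigma\ge mq$, and these two events have total probability $1/m$.

Since $H(U_1,\Phi|Y_2)\le H(\Sigma|Y_2)+H(U_1|\Sigma)$, (8) and (21) give

$$
R_1\ge\log(mq)-H(U_1,\Phi|Y_2)-H(D|V)\ge\tfrac12\log\frac{\kappa^2r_1m^2}{3\ell^2\,4^{1-1/m}}-o(1).
$$

If $r_1\le d_1$, then $s_1\le(m+2)^2r_1$. Moreover $(1+2/m)^24^{1-1/m}\le9$. For $m=1,2,3$ the left side is $9$, $8$ and less than $7.1$, and for $m\ge4$ it is at most $(3/2)^2\cdot4$. This proves (23).

If $r_1>d_1$, then $u_1\le d_1$ and $\ell\le2\sqrt{r_1/d_1}$. Thus $s_1\le2d_1\le8r_1/\ell^2$, and (23) follows again.

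*Case 3: $r_1=0$.* Take $\mathcal A=\mathcal B=\{0\}$, $F=0$ and $X_1=U_1\sim\mathcal N(0,1-1/q)$. Then $s_1=d_1$ and $R_1=C(s_1)-o(1)$, which implies (23).

Finally, $R_1$ in (8) is nonnegative, and for every $s>0$,

$$
C(s)-\Big[\tfrac12\log\frac{\kappa^2s}{27}\Big]^+\le\tfrac12\log\Big(1+\frac{27}{\kappa^2}\Big)<2.9.
$$

The capacity region is closed, so letting $q\to\infty$ completes the proof. ∎

## References

[1] P. Zhong, A. Abu Al Haija and M. Vu, "On compress-forward without Wyner-Ziv binning for relay networks," arXiv:1111.2837, 2011.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[3] B. Rankov and A. Wittneben, "Achievable rate regions for the two-way relay channel," *Proc. IEEE ISIT*, 2006.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

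[5] M. H. Yassaee and M. R. Aref, "Slepian–Wolf coding over cooperative relay networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] J. Hou and G. Kramer, "Short message noisy network coding with a decode-forward option," arXiv:1304.1692, 2013.

[7] D. Gündüz, E. Tuncel and J. Nayak, "Rate regions for the separated two-way relay channel," *Proc. Allerton Conf.*, 2008.

[8] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Layered noisy network coding," *Proc. IEEE Wireless Network Coding Conf.*, 2010.

[9] P. Zhong and M. Vu, "Combined decode-forward and layered noisy network coding schemes for relay channels," arXiv:1205.4454, 2012.

[10] P. Minero, S. H. Lim and Y.-H. Kim, "Hybrid coding: An interface for joint source–channel coding and network communication," arXiv:1306.0530, 2013.

[11] W. Nam, S.-Y. Chung and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," arXiv:0902.2438, 2009.

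[12] A. S. Avestimehr, A. Sezgin and D. N. C. Tse, "Approximate capacity of the two-way relay channel: A deterministic approach," arXiv:0808.3145, 2008.

[13] L. Zhou and W. Yu, "Capacity of the Gaussian relay channel with correlated noises to within a constant gap," arXiv:1110.4999, 2011.

[14] L. Zhou and W. Yu, "On noisy network coding for a Gaussian relay chain network with correlated noises," arXiv:1110.5000, 2011.

[15] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[16] J.-J. Weng, L. Song, F. Alajaji and T. Linder, "Capacity of two-way channels with symmetry properties," arXiv:1807.03422, 2018.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[18] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electronics Letters*, vol. 7, 1971.

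[19] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[20] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
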